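# Exact Battery Knowledge Is Worth at Most Five Battery Units for Uncapped On-Demand AoI in Large IoT Networks with Bernoulli Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an IoT network in which a cache-enabled edge node serves requests by commanding energy harvesting sensors under a transmission budget. Requests and energy arrivals are independent Bernoulli processes, harvesting rates lie in $(0,1)$, and links are error-free. We ask how much on-demand age of information (AoI) is lost when battery levels are learned only from received updates. We prove that five extra units of capacity per battery more than recover the loss: with capacity $B+5$, such an edge node strictly outperforms every policy that has capacity $B$ and always knows the exact levels. The constant is the same for all capacities, harvesting rates, request rates and budgets. The result requires the AoI to be uncapped or to have a sufficiently large cap. It holds for every network under a time-average budget, and for all sufficiently large replications of a network under a per-slot budget. For the time-average budget, we also show that one extra unit can fail, and that no finite capacity need suffice when the cap is small.

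## I. Introduction

Energy harvesting (EH) sensors must keep information fresh while spending energy that arrives at random. Freshness is commonly measured by the *age of information* (AoI) [1], and the best time to update depends on the battery level. In many IoT networks, however, the decision is made by an edge node that cannot see the batteries. A designer then needs to know whether continuous battery reporting is worth its cost.

The case of exact battery knowledge is well studied. For Poisson arrivals, [3] gives policies that are asymptotically optimal for large batteries, and [4], [5] prove that energy-dependent thresholds are optimal. The work [6] treats on-demand AoI under a transmission budget. Hatami, Leinonen and Codreanu [2], [7] study *partial battery knowledge*, where levels are reported only inside status updates. They formulate a partially observable Markov decision process (POMDP) and propose a relax-then-truncate algorithm. The simulations in [2] show a modest gap to exact knowledge. Wu et al. [8] reduce the state space, derive a lower bound that does not depend on the capacity, and give a policy that is numerically near-optimal. To our knowledge, no earlier result bounds the storage needed to close this gap.

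We prove such a bound in the model of [2], for uncapped AoI or a sufficiently large cap.

- For one sensor with any price per command, a simple policy with partial knowledge and capacity $B+5$ strictly beats every policy with exact knowledge and capacity $B$. This holds for every $B\ge1$ (Theorem 1).
- The same comparison holds for every network under the time-average budget. It also holds under the per-slot budget once the network and its budget are replicated sufficiently many times (Theorem 2). Commands sent to empty batteries count against the budget.
- Under the time-average budget, five cannot be replaced by one (Proposition 1), and the condition on the cap cannot be dropped (Proposition 2).

The main new step is to smooth the marginal value of energy under partial knowledge by a binomial kernel. After a correction at the full battery, the result certifies a lower bound for all policies with exact knowledge.

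The form of the result follows Bulow and Klemperer [9], who trade information for one extra bidder in an auction. We also use level-by-level recursions for skip-free control [10], scale functions of skip-free random walks [11], and Lagrangian relaxation [12]. The fact that every command resets the battery belief is used in [7], [8].

## II. System Model and Problem Formulation

### A. Network Model

There are $K$ sensors, and time is slotted. At the beginning of slot $t$, the status of sensor $k$ is requested ($r_k(t)=1$) with probability $p_k\in(0,1]$. After seeing the requests, the edge node chooses commands $a_k(t)\in\{0,1\}$. Commands without a request are allowed. The transmission budget is $N\in\{1,\dots,K\}$, and $\Gamma=N/K$.

### B. Energy Harvesting Sensors

Sensor $k$ harvests one unit ($e_k(t)=1$) with probability $\lambda_k\in(0,1)$. All requests and harvests are independent. The battery has capacity $B_k\ge1$ and level $b_k(t)$. An update consumes one unit, so the update indicator $d_k(t)$ and the level satisfy

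$$d_k(t)=a_k(t)\mathbf 1_{\{b_k(t)\ge1\}},\qquad b_k(t+1)=\min\{b_k(t)+e_k(t)-d_k(t),B_k\}.$$

A command to an empty battery is said to *fail*.

### C. Exact and Partial Battery Knowledge

With *exact knowledge*, the edge node observes every $b_k(t)$ before acting in slot $t$. With *partial knowledge*, it learns $b_k(t)$ only by commanding sensor $k$ in slot $t$: an update carries the level, and a failure reveals that it is zero. In both cases, policies are causal and may be randomized and history-dependent.

### D. On-demand Age of Information

The AoI evolves as $\Delta_k(t+1)=(1-d_k(t))\Delta_k(t)+1$. For a cap $\Delta^{\max}\in\{2,3,\dots\}\cup\{\infty\}$, the on-demand AoI is

$$\Delta^{\rm OD}_k(t)=r_k(t)\min\{\Delta_k(t+1),\Delta^{\max}\}.$$

Raising the cap never lowers the cost of a policy.

### E. Problem Formulation

The average cost and command rate of a policy $\pi$ are

$$\bar C_\pi=\limsup_{T\to\infty}\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K\mathbb E_\pi[\Delta_k^{\rm OD}(t)],\qquad \bar J_\pi=\limsup_{T\to\infty}\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K\mathbb E_\pi[a_k(t)].$$

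Problem **(P1)** minimizes $\bar C_\pi$ subject to $\sum_k a_k(t)\le N$ in every slot. Problem **(P2)** minimizes it subject to $\bar J_\pi\le\Gamma$.

For capacities $\mathbf B=(B_1,\dots,B_K)$, we denote the optimal values of (P1) under exact and partial knowledge by $\bar C^{\rm E}(\mathbf B)$ and $\bar C^{\rm P}(\mathbf B)$. A subscript R marks the values of (P2). The vector $\mathbf B+5$ adds five units to every capacity.

## III. Threshold Policies: Trading Battery Knowledge for Capacity

We first study one sensor with a price $\mu\ge0$ per command. For a given target cost, we run a recursion for capacity $B+5$. We show that it either produces a partial-knowledge policy that beats the target, or proves that exact knowledge with capacity $B$ cannot reach the target. Duality and a truncation procedure then give the network result.

### A. Per-Sensor Formulation

We drop the index $k$ and define

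$$\mathcal L^{\rm E}_B(\mu)=\inf_\pi\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[\Delta^{\rm OD}(t)+\mu a(t)].$$

The infimum is over exact-knowledge policies with capacity $B$. They may use any side information that is independent of this sensor's requests and harvests.

Define the real numbers

$$n=1/\lambda,\qquad q=(1-p)/p,\qquad u=\lambda q,\qquad \nu=\mu/p,$$

and let $\bar\Delta=\Delta^{\max}-1$. We *normalize* an average of $\Delta^{\rm OD}+\mu a$ by subtracting $p$ and dividing by $p$. A command then costs $\nu$. A request answered from the cache when $\Delta(t)=\alpha$ costs $\min\{\alpha,\bar\Delta\}/p$, and one answered by a fresh update costs nothing.

After a command in slot $t$, the edge node knows the *residual* $j=b(t)-d(t)$. A *threshold policy* is given by integers $\sigma_j\ge1$. It starts with a command. After a command with residual $j$, it next commands at the first request that arrives at least $\sigma_j$ slots later. It therefore needs only partial knowledge. Let $\mathcal L^{\rm T}_{B}(\mu)$ be the infimum of the average of $\Delta^{\rm OD}+\mu a$ over threshold policies with capacity $B$, evaluated with $\Delta^{\max}=\infty$.

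We call the interval between consecutive commands a *round*. With threshold $\sigma$, a round lasts $\sigma+G$ slots, where $\Pr(G=i)=p(1-p)^i$ for $i\ge0$. Its harvest is

$$A_\sigma=X_\sigma+M,$$

where $X_\sigma\sim{\rm Bin}(\sigma,\lambda)$ and $M$ is the independent harvest in $G$ slots. The generating function of $M$ is $1/(1+u-uz)$. Hence

$$\Pr(M\ge i)=\Big(\frac u{1+u}\Big)^i,\qquad \mathbb EA_\sigma=\lambda(\sigma+q),\qquad \Pr(A_\sigma=0)=\frac{(1-\lambda)^\sigma}{1+u}.$$

On bounded functions $f$ on $\{0,1,\dots\}$, define

$$Pf(j)=\mathbb Ef(j+X_1),\qquad Qf(j)=\mathbb Ef(j+M),\qquad H_\sigma f(j)=\sum_{i\ge0}\Pr(A_\sigma>i)f(j+i).$$

These operators are positive and commute. Moreover,

$$P^\sigma Qf(j)=\mathbb Ef(j+A_\sigma),\qquad H_{\sigma+1}-H_\sigma=\lambda P^\sigma Q. \tag{1}$$

For $f$ of finite support, let $\Phi_f(j)=\sum_{i>j}f(i)$ for $j\ge-1$. Telescoping gives

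$$\mathbb E\Phi_f(j+A_\sigma-1)=\Phi_f(j)+f(j)-H_\sigma f(j),\qquad j\ge0. \tag{2}$$

### B. Policy Design

Fix a normalized target cost $\gamma\ge0$, and let

$$c(\sigma)=\tfrac12\sigma(\sigma-1)+\nu-\gamma(\sigma+q).$$

Since $c(\sigma+1)-c(\sigma)=\sigma-\gamma$, the integer $\tau=\lfloor\gamma\rfloor+1$ minimizes $c$ over the positive integers. Let $\bar c\ge c$ be the linear interpolation of $c$ between the positive integers. Set

$$\delta=-c(\tau),\qquad s=\max\{\tau,n-q\},\qquad \kappa=-\ln(1-\lambda),\qquad \zeta=\ln(1+u)/\kappa,$$

$$R=5\tau+\lfloor5\zeta\rfloor,\qquad D=R+1.$$

We define a marginal value $v(j)$ of the $j$th energy unit. Put $v(j)=0$ for $j\ge B+5$. For $j=B+4,\dots,0$, put

$$v(j)=\max_{1\le\sigma\le D}\frac{\sum_{i\ge1}\Pr(A_\sigma>i)\,v(j+i)-c(\sigma)}{\Pr(A_\sigma=0)}. \tag{3}$$

Equivalently, and with the same maximizers,

$$v(j)=\max_{1\le\sigma\le D}\{H_\sigma v(j)-c(\sigma)\},\qquad 0\le j<B+5. \tag{4}$$

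Let $\pi_\gamma$ be the threshold policy for capacity $B+5$ whose $\sigma_j$ is a maximizer in (3).

**Lemma 1.** *If $\bar c(s)\le0$, then $\delta\ge0$, and $v$ is nonnegative and nonincreasing. Moreover, on all of $\{0,1,\dots\}$,*

$$v=\delta\mathbf 1_{[0,B+5)}+H_\tau v+\Psi,\qquad \Psi=\sum_{t=\tau}^{R}\big(\gamma-t+\lambda P^tQv\big)^+. \tag{5}$$

*Proof.* We have $c(\tau)\le\bar c(s)\le0$, so $\delta\ge0$ and $v(B+4)\ge0$. Downward induction in (3) gives $v(j)\ge v(j+1)$.

By (1), raising $\sigma$ from $t$ to $t+1$ in (4) adds $\gamma-t+\lambda P^tQv(j)$. This increment decreases in $t$ and is nonnegative for $t<\tau$. This proves (5) for $j<B+5$. For $j\ge B+5$ every term vanishes, because $\tau>\gamma$. ∎

The next lemma shows that a failed command has an effective price

$$\beta(\sigma)=\mathbb E[\sigma+G\mid A_\sigma=0]\;\frac{\sigma+q}{\Pr(A_\sigma\ge1)}.$$

**Lemma 2.** *If $v(0)>\beta(D)$, then $\pi_\gamma$ has normalized cost below $\gamma$ for $\Delta^{\max}=\infty$.*

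*Proof.* Consider a request answered from the cache. Its age is the total length of the failed rounds since the last update, including a round that fails in the current slot. If no command is issued in the current slot, the time elapsed in the current round is added.

The latter part contributes $\sigma(\sigma-1)/2$ per round in expectation. We charge the former part to the failed rounds. Only rounds that start from residual $0$ can fail. After a failure, the expected number of requests up to and including the next update is $p(\sigma_0+q)/\Pr(A_{\sigma_0}\ge1)$, independently of the past. Counting the failing request in place of the last one gives the same number of cached answers. Thus a failed round is charged $\beta(\sigma_0)$ in expectation.

The residuals form a finite Markov chain in which $0$ is accessible from every state. Let $\omega$ be its stationary law, and let $j'$ be the successor of $j$. Since $\Phi_v$ is constant on $j\ge B+4$, (2) and (4) give

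$$c(\sigma_j)=\Phi_v(j)-\mathbb E\Phi_v(j')-\mathbf 1_{\{j=0\}}\Pr(A_{\sigma_0}=0)\,v(0).$$

The process regenerates at updates with residual $0$. By the renewal-reward theorem, the normalized cost is

$$\gamma+\frac{\omega_0\Pr(A_{\sigma_0}=0)\,[\beta(\sigma_0)-v(0)]}{\sum_j\omega_j(\sigma_j+q)}.$$

It remains to show that $\beta$ is nondecreasing. Its first factor is $\sigma+\mathbb E[G\mid M=0]$. Its second factor does not decrease from $\sigma$ to $\sigma+1$ exactly when $1+\lambda\sigma+u\le(1+u)(1-\lambda)^{-\sigma}$. This holds because $(1-\lambda)^{-\sigma}\ge1+\lambda\sigma$. ∎

### C. A Lower Bound under Exact Battery Knowledge

For a finite cap and a bounded $f\ge0$, define

$$\chi_t(b)=\begin{cases}\big(\gamma-\min\{t,\bar\Delta\}+\lambda Qf(b)\big)^+,&b\ge1,\\ \gamma-\min\{t,\bar\Delta\}+\lambda Qf(0),&b=0.\end{cases}$$

There is no positive part at $b=0$, because an empty sensor is forced to wait.

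**Lemma 3.** *Suppose that $\gamma+\lambda Qf(b)\le\bar\Delta$ for all $b\ge1$, and that*

$$f(j)\ge H_1f(j)-c(1)+\sum_{t\ge1}P^t\chi_t(j),\qquad 0\le j<B. \tag{6}$$

*Then $\mathcal L^{\rm E}_B(\mu)\ge p(1+\gamma)$.*

*Proof.* Setting $f(j)=0$ for $j\ge B$ preserves the hypotheses, so we assume this. Write $\Phi=\Phi_f$, and for $\alpha\ge1$ define

$$Y(b)=c(1)+\mathbb E\Phi(b+M-1),\qquad \xi_\alpha=\sum_{t\ge\alpha}P^{t-\alpha}\chi_t,\qquad V_\alpha=Y-\xi_\alpha .$$

For $t\ge\bar\Delta$, the function $\chi_t$ vanishes on $b\ge1$. Hence the series converges geometrically, and $V_\alpha$ is bounded uniformly in $\alpha$. Each $V_\alpha$ is constant on $b\ge B$, so $P$ also describes its evolution under the capped battery.

Note that $c(1)=\nu-\gamma/p$. Taking differences of $Y$, and conditioning on whether $G=0$, we get

$$Y-PY=\lambda Qf,\qquad Y(b)+\gamma=p\,[\nu+\Phi(b-1)]+(1-p)PY(b). \tag{7}$$

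By (2), hypothesis (6) says that $PV_1(j)\ge\Phi(j)$ for $0\le j<B$.

Consider a slot that starts at level $b$ and age $\alpha$, before the request is seen. We claim that under every decision rule, the expected normalized cost of the slot plus the expected next value of $V$ is at least $V_\alpha(b)+\gamma$.

1. *No command.* By (7), $V_\alpha-PV_{\alpha+1}=\lambda Qf-\chi_\alpha\le\min\{\alpha,\bar\Delta\}-\gamma$, which is the claim. At $b=0$, a command only adds cost.

2. *A command exactly when there is a request, with $b\ge1$.* Here $\xi_\alpha(b)\ge P\xi_{\alpha+1}(b)\ge0$. Hence (7) gives
$$p[\nu+PV_1(b-1)]+(1-p)PV_{\alpha+1}(b)\ge Y(b)+\gamma-(1-p)P\xi_{\alpha+1}(b)\ge V_\alpha(b)+\gamma .$$

3. *A command without a request, with $b\ge1$.* This is no better than waiting, since
$$PV_{\alpha+1}(b)\le PY(b)\le\nu+\Phi(b-1)\le\nu+PV_1(b-1).$$

This proves the claim. Summing over slots and using that $V$ is bounded proves the lemma. ∎

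The next two lemmas collect the estimates that determine the constant five.

**Lemma 4.** *(a) $X_R$ is stochastically smaller than the sum of five independent copies of $A_\tau$.*

*(b) If $\bar c(s)\le0$, then $y=D-s$ is positive, and*

$$D\ge\max\{6,2n-1\},\qquad D-\gamma\ge n-1,\qquad y(y+1)\ge\tfrac98\,n(n-1). \tag{8}$$

*Proof.* (a) A Bernoulli$(\lambda)$ variable is stochastically smaller than a Poisson$(\kappa)$ variable. Hence $X_{\lfloor5\zeta\rfloor}$ is smaller than a sum of five independent Poisson variables of mean $\ln(1+u)$. Each such variable $Z$ satisfies $\Pr(Z\ge i)\le\Pr(Z\ge1)^i=\Pr(M\ge i)$. Adding an independent $X_{5\tau}$ proves (a).

(b) Let $\bar n=\max\{n,3.4\}$. We first show that

$$D\ge\tfrac52(\bar n-1)-\tfrac1{24},\qquad D+q\ge\tfrac52(\bar n-1). \tag{9}$$

For $n\le3.4$, this follows from $D\ge6$. Let $n>3.4$. We have $D>5(\gamma+\zeta)$. Also, $1/\kappa$ is the logarithmic mean of $n-1$ and $n$, so $1/\kappa\ge\sqrt{n(n-1)}\ge n-0.6$.

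If $u\ge1$, then $\zeta\ge(n-1)\ln2$, and (9) follows. Suppose that $u<1$. From $c(s)\le0$ we get

$$\gamma\ge\frac{s(s-1)}{2(s+q)}\ge\frac{(n-q)(n-q-1)}{2n}=\frac{n(1-u)^2-(1-u)}2 .$$

The middle inequality uses monotonicity in $s\ge1$ if $n-q\ge1$. Otherwise its right side is negative. Adding $\zeta\ge(n-0.6)(u-u^2/2)$ gives

$$D\ge\tfrac52(n-1)-\tfrac12u+\tfrac32u^2 .$$

Since $-u/2+3u^2/2\ge-1/24$ and $q=nu\ge u/2$, this proves (9).

As $\bar n\ge3.4$, (9) gives $D\ge2\bar n-1$. Next, $D>5\tau$ gives

$$D-\gamma>D-\tau>0.8D\ge1.6\bar n-0.8>n-1 .$$

Together with (9), this yields $y=\min\{D-\tau,D+q-n\}\ge1.5\bar n-2.5$. Therefore $y\ge\frac34\bar n$ and $y+1\ge\frac32(\bar n-1)$, which completes (8). ∎

**Lemma 5.** *If $\bar c(s)\le0$ and $v(0)\le1.01\,\beta(D)$, then*

$$\lambda\,\mathbb Ev(1+A_R)\le D-\gamma,\qquad \lambda\,\mathbb Ev(A_R)\le D-\gamma+0.8(n-1). \tag{10}$$

*Proof.* Write $\theta_i=\Pr(A_D=i)$, $x=\mathbb EA_D=\lambda D+u$ and $\eta=1.01\,x\theta_1$.

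*Step 1: the price of a failure.* Let $\rho=D/(n-1)$. Since $D\ge2n-1$, we have $\lambda D\ge1$ and $\rho+\lambda D\le\lambda D\rho$. Hence

$$(\lambda D+u)\Big(\rho+\frac u{1+u}\Big)\le\lambda D\rho+u(\rho+\lambda D)\le(1+u)\lambda D\rho .$$

As $\theta_1=\theta_0\big(\rho+\frac{u}{1+u}\big)$, it follows that $x\theta_1\le D^2\lambda^2(1-\lambda)^{D-1}$. Maximizing over $\lambda$ for fixed $D\ge6$ gives

$$D^2\lambda^2(1-\lambda)^{D-1}\le\frac{4D^2}{D^2-1}\Big(\frac{D-1}{D+1}\Big)^D\le\frac{144}{35e^2},$$

$$D^2\lambda^2(1-\lambda)^{D-2}\le4\Big(1-\frac2D\Big)^{D-2}\le\frac{64}{81}.$$

Consequently,

$$\eta\le\min\{\tfrac9{16},\,0.8(1-\lambda)\}. \tag{11}$$

Conditioning on the length of the round shows that $\mathbb E[(D+G)\mathbf 1_{\{A_D=0\}}]=(n-1)\theta_1$. Also $D+q=nx$. Since $\theta_0\le(1-\lambda)^n\le1/e$, we have $\eta/(1-\theta_0)\le1$. Therefore

$$\theta_0v(0)\le n(n-1)\frac{\eta}{1-\theta_0}\le n(n-1)(\eta+\theta_0). \tag{12}$$

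*Step 2: a weighted mean of $v$.* By $c(s)\le0$, $y\le n(x-1)$ and (8),

$$c(D)\le c(D)-c(s)=y(D-\gamma)-\tfrac12y(y+1)\le n(x-1)(D-\gamma)-\tfrac9{16}n(n-1).$$

Take $j=0$ and $\sigma=D$ in (4). Using (11), (12) and $n-1\le D-\gamma$, we obtain

$$\sum_{i\ge1}\Pr(A_D>i)\,v(i)\le c(D)+\theta_0v(0)\le n(D-\gamma)(x-1+\theta_0).$$

The weights on the left sum to $x-1+\theta_0$. So the mean of $v$ under these weights is at most $n(D-\gamma)$.

*Step 3: a change of weights.* The law of $A_R$ is log-concave, being a convolution of log-concave laws [13]. Hence, on its support,

$$\frac{\Pr(A_D>i)}{\Pr(A_R=i)}=\lambda+\frac{\Pr(A_R>i)}{\Pr(A_R=i)}$$

is nonincreasing in $i$, and $\Pr(A_R=i-1)/\Pr(A_R=i)$ is nondecreasing.

Thus the normalized weights of Step 2, the law of $A_R$ given $A_R\ge1$, and the law of $1+A_R$ are successively larger in likelihood ratio order. They are therefore also ordered stochastically [14, Theorem 1.C.1]. Since $v$ is nonincreasing,

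$$\mathbb Ev(1+A_R)\le\mathbb E[v(A_R)\mid A_R\ge1]\le n(D-\gamma). \tag{13}$$

This proves the first inequality in (10). For the second, let $\theta'=\Pr(A_R=0)=n\theta_0/(n-1)$. By (11), (12) and (8),

$$\lambda\theta'v(0)\le n(\eta+\theta_0)\le0.8(n-1)+\theta'(D-\gamma).$$

By (13), the event $A_R\ge1$ contributes at most $(1-\theta')(D-\gamma)$ to $\lambda\mathbb Ev(A_R)$. Adding the two bounds completes the proof. ∎

We now come to the central step. In (5), the expectation $P^t$ lies inside the positive part, because the edge node decides without seeing the harvest. In (6), it lies outside. Smoothing $v$ by $P^R$ converts one form into the other.

**Lemma 6.** *If $\bar c(s)\le0$, $v(0)\le1.01\,\beta(D)$ and $\bar\Delta\ge D+2n$, then $\mathcal L^{\rm E}_B(\mu)\ge p(1+\gamma)$.*

*Proof.* It suffices to treat a finite cap. We construct a function $f$ for Lemma 3.

*Step 1: the correction at the full battery.* Define $W(m)=0$ for $m\le0$, and

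$$W(m)=1+\sum_{i\ge0}\Pr(A_\tau>i)\,W(m-i),\qquad m\ge1 .$$

Since $\Pr(A_\tau>0)<1$, this determines $W$. By induction, $W$ is nonnegative and nondecreasing. Subtracting consecutive equations gives, for every integer $m$,

$$\mathbb EW(m+1-A_\tau)=W(m)+\mathbf 1_{\{m=0\}}\ge W(m).$$

Applying this five times and then using Lemma 4(a), we get $W(m)\le\mathbb EW(m+5-X_R)$. Hence the functions $w_L(j)=W(L-j)$ satisfy

$$w_L=\mathbf 1_{[0,L)}+H_\tau w_L,\qquad w_B\le P^Rw_{B+5}.$$

Downward induction in (5) gives $v\ge\delta w_{B+5}$. Define

$$f=P^R(v-\delta w_{B+5})+\delta w_B .$$

Since the operators commute, (5) yields

$$0\le f\le P^Rv,\qquad f=\delta\mathbf 1_{[0,B)}+H_\tau f+P^R\Psi. \tag{14}$$

We split the sum in (6) into three ranges.

*Step 2: $t<\tau$.* Here $\chi_t=\gamma-t+\lambda Qf$. By (1),

$$H_1f-c(1)+\sum_{t=1}^{\tau-1}P^t\chi_t=H_\tau f+\delta .$$

*Step 3: $\tau\le t\le R$.* Let $g_t=\gamma-t+\lambda P^tQv$. By (14) and Jensen's inequality,

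$$P^t\chi_t\le P^t\big(P^{R-t}g_t\big)^+\le P^R\big(g_t^+\big).$$

These terms therefore sum to at most $P^R\Psi$.

*Step 4: $t\ge D$.* For $b\ge1$, (14) and (10) give $\gamma+\lambda Qf(b)\le D$. This verifies the first hypothesis of Lemma 3 and shows that $\chi_t(b)=0$. So these terms vanish for $j\ge1$.

For $j=0$, they sum to $\sum_{t\ge D}(1-\lambda)^t\chi_t(0)$. This is a positive multiple of

$$\gamma+\lambda Qf(0)-D-(n-1)\big(1-(1-\lambda)^{\bar\Delta-D}\big).$$

The last expression is nonpositive by (10) and (14), since $(1-\lambda)^{2n}\le e^{-2}<0.2$.

Thus the right side of (6) is at most $\delta+H_\tau f+P^R\Psi$. By (14), this equals $f$ on $[0,B)$, and Lemma 3 applies. ∎

### D. Five Units Suffice

**Theorem 1.** *Let $\lambda\in(0,1)$, $p\in(0,1]$, $\mu\ge0$ and $B\ge1$. There are $\epsilon>0$ and $\Delta_0<\infty$, depending on these parameters, such that for all $\Delta_0\le\Delta^{\max}\le\infty$,*

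$$\mathcal L^{\rm T}_{B+5}(\mu)+\epsilon\le\mathcal L^{\rm E}_B(\mu).$$

*Proof.* We show that every $\gamma\ge0$ satisfies at least one of the following.

- (i) The policy $\pi_\gamma$ has normalized cost below $\gamma$ for $\Delta^{\max}=\infty$.
- (ii) There is $\gamma'>\gamma$ such that $\mathcal L^{\rm E}_B(\mu)\ge p(1+\gamma')$ for all sufficiently large caps.

A small increase in $\gamma$ leaves $\tau$, $s$, $D$ and $\beta(D)$ unchanged. It changes $v$ continuously and decreases $\bar c$ continuously.

First let $\bar c(s)\le0$. If $v(0)>\beta(D)$, Lemma 2 gives (i). Otherwise the hypotheses of Lemma 6 hold at a slightly larger target $\gamma'$, which gives (ii).

Now let $\bar c(s)>0$. Pass to a slightly larger target $\gamma'$ at which this still holds. Let $\lambda w\ge0$ be a subgradient of $\bar c$ at $s$, with $w=0$ if $s=\tau$. Either $w=0$ or $s+q=n$, so $\lambda w(s+q)=w$. Take $f\equiv w$ and a finite $\bar\Delta\ge\gamma'+\lambda w$. The right side of (6) is then at most

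$$\max_{\sigma\ge1}\{\lambda w(\sigma+q)-c(\sigma)\}\le\lambda w(s+q)-\bar c(s)\le w .$$

Lemma 3 gives (ii).

Finally, choose $\gamma$ with $p(1+\gamma)=\mathcal L^{\rm T}_{B+5}(\mu)$. Then (i) is impossible, and (ii) is the assertion. ∎

**Remark 1.** The proof is constructive. For $\Delta^{\max}=\infty$, take the normalized exact-knowledge optimum as the target. Then (ii) is impossible, so one pass of (3) yields a policy that beats it.

**Remark 2.** If $\tau\ge\max\{3,1.1n\}$, then $R=2\tau$ already satisfies (8), and two copies of $A_\tau$ dominate $X_R$. The proof then works with $B+2$. For any fixed target, $\bar c(s)>0$ once $\mu$ is large, so the normalized optimum tends to infinity with $\mu$, uniformly in the capacity. Hence two units suffice for all $B$ when $\mu\ge\mu_0(\lambda,p)$.

We now return to the network. Its *$\ell$-fold replication* has $\ell$ independent copies of each sensor and budget $\ell N$.

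**Theorem 2.** *Fix any network of Section II. There are finite $\Delta_0$ and $\ell_0$, depending on the network, such that the following hold for all $\Delta_0\le\Delta^{\max}\le\infty$.*

*(a) Under the time-average budget, $\bar C^{\rm P}_{\rm R}(\mathbf B+5)<\bar C^{\rm E}_{\rm R}(\mathbf B)$.*

*(b) Under the per-slot budget, $\bar C^{\rm P}(\mathbf B+5)<\bar C^{\rm E}(\mathbf B)$ in every $\ell$-fold replication with $\ell\ge\ell_0$.*

*Proof.* (a) Let each sensor initially draw one of finitely many threshold policies for capacity $B_k+5$. The resulting pairs $(J,C)$ of command rate and uncapped cost form a convex set. Let $F(x)$ be the infimum of $C$ over the pairs with $J\le x$. Large thresholds make $J$ arbitrarily small. Hence $F$ is finite, convex and nonincreasing on $(0,\infty)$.

Let $-\mu$ be a subgradient of $F$ at $\Gamma$. Every pair then satisfies $C+\mu J\ge F(\Gamma)+\mu\Gamma$. By Theorem 1, there is $\epsilon>0$ such that, for all sufficiently large caps,

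$$F(\Gamma)+3\epsilon\le\frac1K\sum_{k}\mathcal L^{\rm E}_{B_k}(\mu)-\mu\Gamma ,$$

where the $k$th term uses the parameters of sensor $k$.

The right side is a lower bound on the cost of every exact-knowledge policy with $\bar J_\pi\le\Gamma$, in every replication. Indeed, for each sensor, the requests and harvests of the others are independent side information. By continuity of $F$, some pair has $J<\Gamma$ and $C\le F(\Gamma)+\epsilon$. This proves (a).

(b) We enforce the per-slot budget for this pair at an extra cost of at most $\epsilon$. The truncation bound in [2] is proportional to $\Delta^{\max}$ and charges a truncated command only in its own slot, so we give a separate argument.

Divide time into frames of $T_1$ slots. In each frame, every sensor independently redraws its threshold policy. It starts that policy in a slot chosen uniformly from the first $T_0<T_1$. If more than $\ell N$ commands are ever due, the edge node *abandons* the frame and issues no command until the next one.

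Condition on the state at the start of a frame, and consider the run without abandonment. In this run the sensors are independent. Under a threshold policy, the battery, the residual and the timer (stopped at the largest threshold) form a finite chain with one recurrent class. Two facts follow, uniformly in its state:

- The expected number of commands in $T_0$ slots is $T_0$ times the command rate, plus $O(1)$.
- The time to the next update has a geometric tail.

Fix $J'\in(J,\Gamma)$. Averaging over the starting slots, we can fix $T_0$ so that at most $\ell KJ'$ commands are due in expectation in every slot. By Hoeffding's inequality, the frame is abandoned with probability at most $T_1e^{-2\ell K(\Gamma-J')^2}$. This is at most $T_1^{-2}$ for all $\ell\ge\ell_0(T_1)$.

Let $Z$ be a sensor's age at the start of the frame, and let $C_k$ be the average cost of its mixture. Without abandonment, the age accumulated before the policy starts matters only until the first update. The expected cost of the frame is therefore at most

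$$C_kT_1+o(T_1)+O(Z+1).$$

Abandonment adds at most $T_1^{-2}\cdot T_1(Z+T_1)\le Z+1$. The constants do not depend on $T_1$ or $\ell$.

For large $T_1$, the geometric tail also shows that the expected age at the start of the next frame is at most $Z/2+O(1)$. Hence $\mathbb EZ=O(1)$ in the long run. The average cost is thus at most $C+\epsilon$ for large $T_1$ and all $\ell\ge\ell_0(T_1)$. This is below the lower bound in (a). ∎

## IV. Limits of the Trade

In this section, $p=1$, so $A_\sigma=X_\sigma$. Between commands the edge node learns nothing about a sensor. Conditionally on the side information, the length of each round is therefore fixed when the round starts.

### A. One Unit Is Not Enough

**Proposition 1.** *Let $K=100$, $N=61$ and $\Delta^{\max}=\infty$. Let every sensor have $p=1$, $\lambda=0.61$ and capacity $B$. For all sufficiently large $B$, we have $\bar C^{\rm P}_{\rm R}(\mathbf B+1)>\bar C^{\rm E}_{\rm R}(\mathbf B)$.*

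*Proof.* Put $\mu=0.98$ and $z=(0.39/0.61)^2$. We have $\Delta(t+1)=2-d(t)+(\Delta(t+1)-2)^+$. Also, the update rate equals $\lambda$ minus the overflow rate. Hence the average of $\Delta^{\rm OD}+\mu a$ equals $2-(1-\mu)\lambda$ plus an *excess*. The excess is the time average of three charges:

- $\binom{T-1}2$ for an interval of $T$ slots between updates;
- $\mu$ for a failed command;
- $1-\mu$ for a unit lost to overflow.

*Exact knowledge.* Command when $b=B$, or when $b\ge1$ and $\Delta\ge2$. There are no failures or overflows, so the command rate is $\lambda=\Gamma$. The residual is a birth-death chain on $\{0,\dots,B-1\}$, with up probability $\lambda^2$ and down probability $(1-\lambda)^2$. Only intervals starting from residual $0$ are charged, and their mean charge is $(1-\lambda)^2/\lambda^2$. The excess is therefore

$$\epsilon_{\rm E}=\frac{2\lambda-1}{\lambda(z^{-B}-1)}.$$

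*Partial knowledge with capacity $B+1$.* In this proof, let $v(j)=0$ for $j>B$, and

$$v(j)=\frac{\epsilon}{2\lambda-1}\Big(\frac{z^{j-B}}{1-\lambda}-2\Big),\qquad 0\le j\le B,$$

where $\epsilon$ is chosen so that $v(0)=4.25$. As $B\to\infty$, we have $\epsilon\to0$ and $\epsilon/\epsilon_{\rm E}\to4.25\lambda(1-\lambda)>1.01$. So it suffices to show that every policy has excess at least $\epsilon$. Note that

$$(1-\lambda)v(j)\ge\epsilon\ \ (j\le B),\qquad (1-\lambda)^2v(j)-\lambda^2v(j+1)=2\epsilon\ \ (j<B). \tag{15}$$

In particular, $v(j)\le4.25z^j$. Let $\phi_\sigma=4.25\sum_{i\ge1}\Pr(X_\sigma>i)z^i$. Then $\phi_1=0$, $\phi_2<0.647$, $\phi_3<1.312$, and $\phi_\sigma<2.94$ for all $\sigma$.

Assign potential $\Phi_v(j)$ after an update with residual $j$. After a failure $\alpha$ slots from the last update, assign $\Phi_v(0)+h(\alpha)$. Here $h(1)=0$, and $h(\alpha)=3.27+(\alpha-2)/\lambda$ for $\alpha\ge2$.

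We split the first charge over rounds. A round of length $\sigma$ pays $\binom{\sigma-1}2$ after an update, and $\sigma(\alpha-1)+\binom\sigma2$ after a failure. Let $S$ be the expected total charge of a round plus its expected change in potential. We check that $S\ge\epsilon\sigma$ for large $B$.

1. *After an update with $j\ge1$.* Apart from overflow charges,
$$S=\tbinom{\sigma-1}2+(1-\lambda)^\sigma v(j)-\sum_{i\ge1}\Pr(X_\sigma>i)v(j+i).$$
For $\sigma\le2$, use (15). The one exception is $\sigma=2$, $j=B$, where overflow contributes $0.02\lambda^2\ge2\epsilon$. For $\sigma\ge3$, we have $S\ge\binom{\sigma-1}2-z\phi_\sigma\ge\sigma/100$.

2. *After an update with $j=0$.* The same formula holds with $v(0)$ replaced by $\mu+h(\sigma)$. For $\sigma=1,2,3$, it gives at least $0.38$, $2\epsilon$ and $0.037$, respectively. For $\sigma\ge4$, it gives at least $\binom{\sigma-1}2-2.94\ge\sigma/100$. After a failure with $\alpha=1$, $S$ is at least as large.

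3. *After a failure with $\alpha\ge2$.* Here $S$ is affine in $\alpha$, with slope $\sigma-(1-(1-\lambda)^\sigma)/\lambda\ge0$. At $\alpha=2$,
$$S\ge\tbinom{\sigma+1}2+0.39^\sigma(4.25+\sigma/0.61)-3.27-\phi_\sigma .$$
This exceeds $0.026$, $0.22$ and $1$ for $\sigma=1,2,3$, respectively. For $\sigma\ge4$, it exceeds $\binom{\sigma+1}2-6.21\ge\sigma/100$.

Now follow any policy for $T$ slots, and then command in every slot until an update occurs. Sum the inequalities from the first update onward. The initial interval, of length $T'$, is charged at least $\binom{T'-1}{2}\ge\epsilon T'-O(1)$. Since the potential is bounded at updates, the expected total charge is at least $\epsilon T-O(1)$.

The continuation after slot $T$ accounts for $O(1+\mathbb E\Delta(T))$ of this charge. If the policy has finite average cost, then $\sum_k\mathbb E\Delta_k(T)=o(T)$ along a subsequence. Hence the excess per sensor is at least $\epsilon$. Since $\bar J_\pi\le\Gamma$, the cost exceeds that of the exact-knowledge policy by at least $\epsilon-\epsilon_{\rm E}>0$. ∎

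### B. The Cap Must Be Large

**Proposition 2.** *Let $\Delta^{\max}=2$, and let every sensor have $p=1$ and $\lambda=\Gamma<1$. In (P2), partial knowledge with any common finite capacity $B'$ is strictly worse than exact knowledge with capacity $1$.*

*Proof.* The cost equals $2$ minus the update rate. With exact knowledge, commanding every nonempty battery is feasible and gives update rate $\lambda$.

With partial knowledge, consider one sensor over a block of $L=(B'+1)^2$ slots. Condition on the past and the side information. If no energy arrives in the block, then either a command fails or at most $B'$ commands are issued. In the latter case, some $B'+1$ consecutive slots contain no command. Placing an arrival in each of these slots leaves the decisions in them unchanged and causes an overflow.

So each block contains a failure or an overflow with probability at least $\min\{\lambda,1-\lambda\}^{L}$. The update rate is at most $\lambda$ minus the overflow rate, and at most $\Gamma=\lambda$ minus the failure rate. Averaging these two bounds shows that it stays below $\lambda$ by a positive amount that does not depend on the policy. ∎

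## V. Conclusion

We compared partial and exact battery knowledge for on-demand AoI with independent Bernoulli requests and harvests and error-free links. When the AoI is uncapped or its cap is sufficiently large, five extra units per battery outperform exact knowledge. This holds for every network under a time-average budget, and for sufficiently large replications under a per-slot budget. For the time-average budget, the smallest universal constant lies between two and five. Its exact value remains open, as does the comparison for small networks under a binding per-slot budget.
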